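\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\def\eps{\varepsilon}
\def\reals{\mathbb{R}}
\def\uball{\mathbb{B}}
\def\essinf{\mathop{\rm ess\,inf}}
\def\esssup{\mathop{\rm ess\,sup}}
\def\cl{\mathop{\rm cl}}
\def\co{\mathop{\rm co}}
\def\epi{\mathop{\rm epi}}
\def\gap{\mathop{\rm gap}}
\def\app{\rightsquigarrow}
\def\C{{\cal C}}
\def\F{{\cal F}}
\def\G{{\cal G}}
\def\N{{\cal N}}
\def\W{{\cal W}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Stability without convexity in stochastic programming and mathematical finance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study systems of scenariowise conditions on an adapted process and on finitely many one-step conditional expectations per period. Time is discrete, the horizon may be infinite and the filtered probability space is arbitrary. The conditions are only assumed closed and measurable. We prove that, in any family where the decisions are tight and the variables under the expectations are uniformly integrable, a process that almost solves the system is close to one that solves it exactly. Closeness is in probability and in $L^1$, where such families need not be relatively compact. Under corresponding boundedness assumptions, this closes the augmented Lagrangian duality gap in finite-horizon nonconvex problems, even when the objective contains an arbitrary uniformly continuous term that is bounded below. It also shows that suitably bounded scenario tree solutions and approximate equilibria approach the set of exact solutions. The result is qualitative, and no general rate is possible.
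\end{abstract}

\section{Introduction}

Fix a probability space $(\Omega,\F,P)$ and a filtration $(\F_t)_{t=0}^T$, and write $E_t$ for the conditional expectation given $\F_t$. We allow $T=\infty$, in which case $t$ runs through the nonnegative integers. This paper is about the problem of finding adapted processes $x$ and $z$ such that
\begin{equation}\label{p}
E_{t-1}z_t=0\quad(t\ge 1),\qquad (x(\omega),z(\omega))\in K(\omega)\quad P\text{-a.s.}
\end{equation}
Here $x_t$ takes values in a Polish space, $z_t$ takes values in a Euclidean space, and $K(\omega)$ is a closed set of paths that depends measurably on $\omega$. No convexity is assumed.

A relation $y_t=E_t\phi_{t+1}$ says that $z_{t+1}=\phi_{t+1}-y_t$ is a martingale difference. Thus \eqref{p} covers any closed conditions on a strategy and on finitely many forecasts per period. Examples are the constraints of a stochastic program with integer variables or conditional chance constraints, its primal-dual optimality conditions, the superhedging condition, and the Euler equations of a dynamic economy.

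Such systems are rarely solved exactly. The data is perturbed, the probability space is replaced by a scenario tree, or an algorithm is stopped when a residual is small. One then needs to know whether the process obtained is near a true solution. On a finite probability space, a bounded sequence with vanishing residuals approaches the solution set by compactness; see Anderson~\cite{and86} for a general form of this principle. On a general space, bounded sets are not compact for convergence in probability, and weak limits do not preserve nonconvex conditions.

Pennanen~\cite{pen11} showed that, in convex problems, compactness can be replaced by finite-dimensional arguments applied scenario by scenario. His closedness theorem says that, under a recession condition, a convex system that is solvable for parameters $u^\nu\to u$ is solvable for $u$. This was extended to convex integral objectives by Pennanen and Perkki\"o~\cite{pp12,pp25}. Nonconvex integral objectives have been treated by dynamic programming in Evstigneev~\cite{evs76} and Pennanen, Perkki\"o and R\'asonyi~\cite{ppr17}. When the constraints involve expectations, the standard tool is Fatou's lemma in several dimensions; see Artstein~\cite{art79} and, for the conditional version, Babaei, Evstigneev and Schenk-Hopp\'e~\cite{bes}. Related arguments give equilibria in dynamic games; see He and Sun~\cite{hs20}. These methods produce {\em some} exact solution, for example by taking convex combinations or by choosing a different subsequence in each scenario. That solution may be far from every one of the approximate solutions.

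Our main result, Theorem~\ref{main}, recovers the full conclusion of the compactness argument. Suppose that $(x^\nu,z^\nu)$ satisfy the martingale condition in \eqref{p} and that their distance from $K$ tends to zero in probability. Suppose also that, for each $t$, the $x^\nu_t$ are tight and the $z^\nu_t$ are uniformly integrable. Then there are exact solutions $(\tilde x^\nu,\tilde z^\nu)$ such that, for each $t$, the distance between $x^\nu_t$ and $\tilde x^\nu_t$ tends to zero in probability and $z^\nu_t-\tilde z^\nu_t\to 0$ in $L^1$. The sequence itself need not have a cluster point. The theorem fails if tightness, uniform integrability, the finite dimension of $z_t$ or the nestedness of the information is dropped.

For finite $T$, the theorem gives closedness for many objectives at once. Under a coercivity condition, the value function of a nonconvex stochastic program with a nonnegative integrand stays lower semicontinuous when any uniformly continuous functional, bounded below, is added to the objective. Such problems need not have solutions, and dynamic programming does not apply to them. We also obtain three results on approximation.
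\begin{enumerate}
\item For finite $T$, tight and uniformly integrable solutions on consistent scenario trees approach the true solution set at every stage. Earlier convergence results such as \cite{pen05,hrs06} concentrate on optimal values and first-stage decisions of convex problems.
\item For finite $T$, approximate solutions of a multistage variational inequality are near exact ones under the recession condition of \cite[Theorem~6]{pen11} and an integrable bound. The mapping is continuous but need not be monotone, and no constraint qualification is assumed.
\item In an infinite-horizon asset market with arbitrary bounded shocks, processes that stay in a fixed compact set and have small Euler residuals are near exact equilibria.
\end{enumerate}

The proof combines the random subsequences of Kabanov and Stricker~\cite{ks01}, used stage by stage as in \cite{pen11}, with the conditional Lyapunov theorem of Dynkin and Evstigneev~\cite{de76}. The difficulty is to correct a small error in a conditional expectation when the required value lies on the boundary of the attainable ones. We handle it by replacing $K$ with the smallest random closed set that the sequence approaches. For that set, the attainable errors turn out to positively span a linear space. This step is in the spirit of facial reduction~\cite{bw81} and of Olech's observation~\cite{ole66} that convergence of integrals to an extreme value forces strong convergence.

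Section~\ref{sec:main} states the theorem and derives the closedness result. Sections~\ref{sec:or} and~\ref{sec:mf} give applications in operations research and in mathematical finance. The theorem is proved in Section~\ref{sec:proof}.

\section{Approximate and exact solutions}\label{sec:main}

We assume, without loss of generality, that $\F$ is complete and that each $\F_t$ contains the null sets. A {\em random closed set} in a Polish space is a closed-valued, possibly empty-valued, mapping with measurable graph. Such sets are stable under countable intersections and have measurable distance functions. Where nonempty, they have countably many measurable selections that are pointwise dense; see \cite[Chapter~III]{cv77}. The distance to the empty set is $+\infty$. A {\em normal integrand} is a jointly measurable function $g(y,\omega)$ that is lower semicontinuous in $y$. We usually omit $\omega$.

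For each $t$, let $X_t$ be a complete separable metric space whose metric is bounded by one. Give $Y_t=X_t\times\reals^{k_t}$ the sum metric $d_t$, and give $Y=\prod_tY_t$ the metric $d=\sum_t2^{-t}\min\{d_t,1\}$. Let $\W$ be the space of adapted processes $w_t=(x_t,z_t)\in Y_t$ such that every $z_t$ is integrable and $E_{t-1}z_t=0$ for $t\ge1$. The mean of $z_0$ is not restricted. We equip $\W$ with the metric
\[
\rho(w,w')=\sum_t2^{-t}\min\{Ed_t(w_t,w'_t),1\}.
\]
When $X_t=\reals^{n_t}$ with the truncated Euclidean metric and $k_t=0$, this is the space $\N$ of all adapted strategies used in \cite{pen11}, with convergence in probability.

A family of processes is {\em tame} if, for each $t$, the laws of the $x_t$ are tight and the $z_t$ are uniformly integrable. For random variables $y^\nu$ and a random closed set $K$, we write $y^\nu\app K$ if $d(y^\nu,K)\to0$ in probability. For $K\subset Y$, the solution set of \eqref{p} is
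\[
S(K)=\{w\in\W\,|\,w\in K\text{ a.s.}\}.
\]

\begin{theorem}[Stability]\label{main}
Let $T\le\infty$ and let $K$ be a random closed set in $Y$. If $(w^\nu)\subset\W$ is tame and $w^\nu\app K$, then $S(K)\neq\emptyset$ and $\rho(w^\nu,S(K))\to0$.
\end{theorem}

The hypothesis $w^\nu\app K$ can be checked one condition at a time.

\begin{lemma}\label{cap}
Let $(y^\nu)$ be a tight sequence of random variables in a Polish space.
\begin{itemize}
\item[(a)] If $y^\nu\app K_j$ for $j=1,2,\ldots$, then $y^\nu\app\bigcap_jK_j$.
\item[(b)] If $g\ge0$ is a normal integrand and $g(y^\nu)\to0$ in probability, then $y^\nu\app\{g=0\}$.
\item[(c)] If $u^\nu\to u$ in probability in another Polish space and $(y^\nu,u^\nu)\app K$, then $y^\nu\app\{y\,|\,(y,u)\in K\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Every subsequence has a further one along which $d(y^\nu,K_j)\to0$ almost surely for all $j$. Fix a compact set $Q$ and $\eps>0$. Along this subsequence, almost surely only finitely many of the events $\{y^\nu\in Q,\ d(y^\nu,\bigcap_jK_j)>\eps\}$ occur. Indeed, infinitely many of these points would have a cluster point, and it would belong to every $K_j$. The probabilities of the events thus tend to zero, and tightness gives (a). For (b), take $K_j=\{g\le1/j\}$. For (c), apply (a) to the tight sequence $(y^\nu,u^\nu)$ and the sets $K$ and $\{(y,u')\,|\,u'=u\}$.
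\end{proof}

Theorem~\ref{main} and part (b) give the following formulation.

\begin{corollary}\label{res}
Let $g\ge0$ be a normal integrand on $Y\times\Omega$ and let ${\cal B}\subset\W$ be tame. For every $\eps>0$ there is a $\delta>0$ such that each $w\in{\cal B}$ with $Eg(w)\le\delta$ is within $\rho$-distance $\eps$ of some $\tilde w\in\W$ with $g(\tilde w)=0$ almost surely.
\end{corollary}

We will use two standard facts.
\begin{itemize}
\item[(F1)] An $L^1$-bounded sequence $(g^\nu)$ has a subsequence along which $g^\nu 1_{\{|g^\nu|\le R^\nu\}}$ is uniformly integrable for some constants $R^\nu\to\infty$. This is the splitting lemma of Kadec and Pe{\l}czy\'nski~\cite{kp62}.
\item[(F2)] A nonempty family of $\reals^k$-valued random variables contains a sequence $(\xi^j)$ such that every member $\xi$ of the family lies almost surely in $\cl\{\xi^j\,|\,j\ge1\}$. To see this, take for each rational vector $q$ countably many members that realize $\essinf_\xi|\xi-q|$.
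\end{itemize}

The next two corollaries rely on Theorem~\ref{main} only for finite $T$. For $\gamma\in L^1(\F;\reals^k)$, let $M\gamma=(E\gamma,E_0\gamma,\ldots,E_T\gamma,\gamma)$.

\begin{corollary}\label{ce}
Let $T<\infty$, let $(w^\nu)\subset\W$ be tame and let $(\gamma^\nu)$ be uniformly integrable. If $(w^\nu,M\gamma^\nu)\app K$, then there are $\tilde w^\nu\in\W$ and $\tilde\gamma^\nu\in L^1$ such that $(\tilde w^\nu,M\tilde\gamma^\nu)\in K$ almost surely, $\rho(w^\nu,\tilde w^\nu)\to0$ and $E|\gamma^\nu-\tilde\gamma^\nu|\to0$.
\end{corollary}

\begin{proof}
Add a stage $-1$ with $\F_{-1}$ trivial and a stage $T+1$ with $\F_{T+1}=\F$. Put $z_{-1}=(Ez_0,E\gamma)$, center $z_0$, and append $E_t\gamma-E_{t-1}\gamma$ to $z_t$ for $t=0,\ldots,T+1$. The pair $(w,M\gamma)$ is recovered from the new variables by summation, and the new sequence is tame. Apply Theorem~\ref{main} to the preimage of $K$, which the new sequence approaches by Lemma~\ref{cap}(b).
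\end{proof}

For example, if the $|z^\nu_t|^p$ are uniformly integrable for some $p>1$, the extra condition $\gamma=\sum_t|z_t|^p$ gives $z^\nu-\tilde z^\nu\to0$ in $L^p$.

\begin{corollary}\label{fatou}
Let $T<\infty$ and let $(w^\nu)\subset\W$ be tame. Let $g^\nu\ge0$ be integrable random variables with $\limsup Eg^\nu\le c<\infty$ and $(w^\nu,g^\nu)\app K$. Then the set
\[
S_c=\{w\in\W\,|\,\exists g\in L^1:\ Eg\le c,\ (w,g)\in K\text{ a.s.}\}
\]
is nonempty and $\rho(w^\nu,S_c)\to0$.
\end{corollary}

\begin{proof}
The hypotheses pass to subsequences, so it is enough to prove the claim along one. By (F1), we may assume that $\gamma^\nu=g^\nu1_{\{g^\nu\le R^\nu\}}$ is uniformly integrable, that $P(\gamma^\nu\ne g^\nu)\to0$ and that $E\gamma^\nu\to c'\le c$. By Lemma~\ref{cap}(a), Corollary~\ref{ce} applies to the conditions $(w,\gamma)\in K$ and $E\gamma=c'$.
\end{proof}

We now turn to optimization. Let $U$ be a Polish space and $f$ a normal integrand on $Y\times U\times\Omega$ with values in $[0,\infty]$. Let $G:\W\to\reals$ be bounded below and uniformly continuous. For a $U$-valued random variable $u$, define the {\em value function}
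\[
\varphi(u)=\inf_{w\in\W}\{G(w)+Ef(w,u)\}.
\]
We call $f$ {\em coercive at $u$} if $(w^\nu)\subset\W$ is tame whenever $u^\nu\to u$ almost surely and $\sup_\nu Ef(w^\nu,u^\nu)<\infty$. Example~\ref{ex:nc} below derives this from a recession condition.

\begin{theorem}[Closedness]\label{closed}
Let $T<\infty$ and let $f$ be coercive at $u$.
\begin{itemize}
\item[(a)] The function $\varphi$ is lower semicontinuous at $u$ for convergence in probability.
\item[(b)] If $G=0$ and $\varphi(u)<\infty$, the set $S^*$ of minimizers is nonempty. Moreover, $\rho(w^\nu,S^*)\to0$ whenever $u^\nu\to u$ in probability and $\limsup Ef(w^\nu,u^\nu)\le\varphi(u)$.
\item[(c)] If $U=\reals^m$ and $u=0$, then
\[
\varphi(0)=\sup_{r>0}\ \inf_{w\in\W,\,u'\in L^1}\{G(w)+E[f(w,u')+r|u'|]\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $u^\nu\to u$ almost surely and that $g^\nu=f(w^\nu,u^\nu)$ are integrable with $Eg^\nu\to c<\infty$. The sequence $(w^\nu,g^\nu)$ is tight, so $(w^\nu,g^\nu)\app\epi f(\cdot,u)$ by Lemma~\ref{cap}(c). Corollary~\ref{fatou} gives $\tilde w^\nu\in\W$ with
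\begin{equation}\label{near}
Ef(\tilde w^\nu,u)\le c,\qquad\rho(w^\nu,\tilde w^\nu)\to0.
\end{equation}
Part (b) follows by passing to subsequences. For nonemptiness, take $u^\nu=u$ and a minimizing sequence.

For (a), we may assume that $u^\nu\to u$ almost surely and that $\varphi(u^\nu)$ has a finite limit. Choose $w^\nu$ with $G(w^\nu)+Eg^\nu\le\varphi(u^\nu)+1/\nu$. Since $G$ is bounded below, we may assume that $Eg^\nu\to c<\infty$. By \eqref{near} and uniform continuity,
\[
\varphi(u)\le G(\tilde w^\nu)+c=G(w^\nu)+Eg^\nu+o(1)\le\varphi(u^\nu)+o(1).
\]

In (c), the right side is at most $\varphi(0)$. If it is finite, then $1/r$-minimizers $u'_r$ tend to zero in $L^1$ as $r\to\infty$, and (a) gives the reverse inequality.
\end{proof}

Part (c) says that there is no duality gap for the Lagrangian augmented with the $L^1$-norm; compare \cite[Section~11.K]{rw98}.

\begin{remark}
For general $G$, the infimum need not be attained. Take $T=0$, $\Omega=[0,1]$, $\F_0=\F$, $X_0=\{-1,1\}$, $k_0=0$, $f=0$ and $G(x)=\sup_s|\int_0^sx\,d\omega|$. Thus (a) cannot be proved by constructing a limiting solution. In fact, when $G=-\rho(\cdot,S(K))$ and $f$ is the indicator of $\{d(w,K)\le u\}$, lower semicontinuity at zero says exactly that approximate solutions approach $S(K)$.
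\end{remark}

\begin{remark}\label{sharp}
The assumptions of Theorem~\ref{main} cannot be dropped. In (i)--(iii), $T=1$, $\F_0$ is trivial, and $\Omega=[0,1]$ carries the Lebesgue measure on $\F_1=\F$. We write $r^\nu$ for the Rademacher functions.

(i) Let $K=\{x_0\ge\xi\}$. If $\xi$ is not essentially bounded above, then $x^\nu_0=\nu$ approaches $K$ but there is no solution. So tightness is needed. If instead $0<\xi<1$ and $\esssup\xi=1$, then $x_0=1-\eps$ is at distance $\eps$ from the solutions, while $E(\xi-x_0)^+\le P(\xi>1-\eps)$. This can tend to zero arbitrarily fast with $\eps$, so there is no general rate.

(ii) Let $K=\{z_1=1\}$ and $z^\nu_1=1-\nu1_{[0,1/\nu]}$. This shows that $L^1$-boundedness cannot replace uniform integrability.

(iii) Allow $z_1$ to take values in $L^2[0,1]$, and require $|x_1|=1$ and $z_1(\omega)=x_1(\omega)1_{[\omega,1]}$. Then $Ez_1=0$ means that $\int_0^sx_1\,d\omega=0$ for all $s$, which is impossible. Taking $x_1=r^\nu$ and centering $z_1$ gives approximate solutions with values in a fixed compact set.

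(iv) Let $\xi_1,\ldots,\xi_N$ be independent and uniform on $[0,1]$. Let $\G=\sigma(\xi_j,\,j\in J)$ and $\G'=\sigma(\xi_j,\,j\in J')$, where neither of $J,J'$ contains the other. Let $\eta$ be a uniform variable that generates $\sigma(\xi_j,\,j\in J\setminus J')$ up to null sets, and let $\eta'=\xi_j$ for some $j\in J'\setminus J$. By Fubini's theorem, no $\G$-measurable $x$ satisfies $|x|=1$ and $E[x1_{\{\eta\le\eta'\}}\,|\,\G']=0$. For $x=r^\nu(\eta)$, the error tends to zero uniformly. Among information structures of this type, stability thus holds only for nested ones.
\end{remark}

\section{Applications in operations research}\label{sec:or}

In this section $T<\infty$. We will use the following criterion from \cite[Theorem~6]{pen11}. If a random closed convex set $C\subset\reals^n$ with recession cone $C^\infty$ satisfies
\begin{equation}\label{rec}
\{x\in\N\,|\,x\in C^\infty\text{ a.s.}\}=\{0\},
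\end{equation}
then every sequence of adapted selections of $C$ is almost surely bounded.

\begin{example}[Integer variables and chance constraints]\label{ex:nc}
Let $X_t=\reals^{n_t}$, $U=\reals^m$ and $\F_T=\F$. Suppose that $f(x,z,u)<\infty$ implies $(x,u)\in D$, where $D$ is a random closed convex set such that
\begin{equation}\label{rec2}
\{x\in\N\,|\,(x,0)\in D^\infty\text{ a.s.}\}=\{0\}.
\end{equation}
The constraints may be any closed conditions inside $D$, including integrality. Let $u^\nu\to u$ almost surely and $(x^\nu,u^\nu)\in D$. The set
\[
C=\{x\,|\,\exists u':\ |u'|\le\sup\nolimits_\nu|u^\nu|,\ (x,u')\in D\}
\]
is closed and convex with recession cone $\{x\,|\,(x,0)\in D^\infty\}$. Hence $(x^\nu)$ is almost surely bounded and thus tight. When $k_t=0$, this proves that $f$ is coercive at every $u$.

We can add constraints $P(x\in B\,|\,\F_t)\ge\alpha_t$ for a random closed set $B$. Introduce scalars $z_t$ and require that $\gamma=\sum_tz_t\in\{0,1\}$, that $\gamma=1$ implies $x\in B$, and that $\sum_{s\le t}z_s\ge\alpha_t$. These conditions are closed. Since $\sum_{s\le t}z_s=E_t\gamma$, they express the chance constraints and imply $|z_t|\le1$. Coercivity is preserved, so Theorem~\ref{closed} applies.
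\end{example}

We next consider discretizations. Let the data be an adapted process $\xi=(\xi_t)$ with values in a product $U$ of Polish spaces. A {\em scenario tree} consists of a filtration of finite $\sigma$-algebras $\G_t\subset\F_t$ and a $U$-valued process adapted to it. A {\em tree strategy} is defined like an element of $\W$, with $\G_t$ in place of $\F_t$. Let
\[
\theta(\G)=\max_{t\ge1}\ \sup\left\{E\big|E_{t-1}\zeta-E[\zeta\,|\,\G_{t-1}]\big|\ \middle|\ \zeta\text{ is $\G_t$-measurable},\ |\zeta|\le1\right\}.
\]
A sequence of trees $(\G^\nu,\xi^\nu)$ is {\em consistent} if $\xi^\nu\to\xi$ in probability and $\theta(\G^\nu)\to0$. If $(\F_t)$ is generated by independent variables and each is quantized separately, then $\theta=0$.

\begin{theorem}[Scenario trees]\label{trees}
Consistent sequences of trees exist on every filtered probability space. Given such a sequence and a normal integrand $f\ge0$, let $w^\nu$ be a strategy on the $\nu$th tree. If $(w^\nu)$ is tame and $c=\limsup Ef(w^\nu,\xi^\nu)<\infty$, then $\{w\in\W\,|\,Ef(w,\xi)\le c\}$ is nonempty and its $\rho$-distance from $w^\nu$ tends to zero.
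\end{theorem}

\begin{proof}
Take adapted finitely-valued $\xi^\nu\to\xi$. For $t=T,\ldots,0$, choose a finite partition $\pi_t\subset\F_t$ on whose cells $\xi^\nu_t$ is constant. For $t<T$, require also that the vector $(E_t1_B)_{B\in\pi_{t+1}}$ varies by at most $1/\nu$ in the $\ell^1$-norm on each cell. Let $\G^\nu_t=\sigma(\pi_0,\ldots,\pi_t)$. A $\G^\nu_t$-measurable $\zeta$ with $|\zeta|\le1$ has the form $\sum_{B\in\pi_t}\zeta_B1_B$, where the $\zeta_B$ are $\G^\nu_{t-1}$-measurable and bounded by one. Thus $E_{t-1}\zeta$ varies by at most $1/\nu$ on each atom of $\G^\nu_{t-1}$, so $\theta(\G^\nu)\le1/\nu$.

For the second claim, truncation of the components of $z^\nu_t$ at level $R$ gives
\[
E|E_{t-1}z^\nu_t|\le k_t\left(R\,\theta(\G^\nu)+2E[|z^\nu_t|1_{\{|z^\nu_t|>R\}}]\right),\qquad t\ge1.
\]
Hence $E_{t-1}z^\nu_t\to0$ in $L^1$. Subtracting these terms gives a tame sequence $\bar w^\nu\in\W$ with $\rho(w^\nu,\bar w^\nu)\to0$. With $g^\nu=f(w^\nu,\xi^\nu)$, we have $(\bar w^\nu,\xi^\nu,g^\nu)\app\epi f$. The claim follows from Lemma~\ref{cap}(c) and Corollary~\ref{fatou}.
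\end{proof}

For an indicator $f$, the theorem says that tame solutions of the discretized systems approach the solutions of the original one. For general $f$, it says that if the optimal values of the trees converge to the true, finite, optimal value, then tame optimal tree strategies approach the set of optimal strategies.

Our last application in this section concerns the multistage variational inequalities of Rockafellar and Wets~\cite{rw17}. On general probability spaces they have been studied mainly for monotone mappings; see \cite{chz} and its references. Let $C$ be a random closed convex set and $\C=\{x\in\N\,|\,x\in C\text{ a.s.}\}$. Let $F:\reals^n\times\Omega\to\reals^n$ be continuous in $x$ and measurable in $\omega$. A strategy $x\in\C$ is a {\em solution} if the nonnegative number
\[
\gap(x)=\sup_{x'\in\C}E[F(x)\cdot(x-x')]
\]
is zero. This involves infinitely many expectations, so the problem must first be reduced to \eqref{p}.

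\begin{theorem}[Variational inequalities]\label{svi}
Assume \eqref{rec} and that there is an integrable $m$ with $|F(x)\cdot(x'-x'')|\le m$ almost surely for all $x,x',x''\in\C$. If $x^\nu\in\C$ and $\gap(x^\nu)\to0$, then there are solutions $\tilde x^\nu$ such that $x^\nu-\tilde x^\nu\to0$ in probability.
\end{theorem}

\begin{proof}
We may pass to subsequences. By repeating $\sigma$-algebras, we may assume that each $x_t$ is a scalar.

{\em Normalization.} Choose a sequence in $\C$ as in (F2), add its rational convex combinations, and replace $C(\omega)$ by the closure of the values. This does not change $\C$. By \eqref{rec}, the new $C$ is compact and convex. Its projection $C^t$ onto the coordinates $0,\ldots,t$ is the closure of the projected sequence, so $C^t$ is $\F_t$-measurable. By continuity, the bound $m$ holds at all points of $C(\omega)$.

We next reduce to the case
\begin{equation}\label{ball}
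\eps\uball\subset C\subset\eps^{-1}\uball\quad\text{for a constant $\eps>0$},
\end{equation}
where $\uball$ is the unit ball. Suppose that $D^{t-1}$ is an $\F_{t-1}$-measurable compact convex set satisfying \eqref{ball}, and that $\Lambda$ is an adapted affine map of $D^{t-1}$ onto $C^{t-1}$. We start from $D^{-1}=\reals^0$. For $y\in D^{t-1}$, let $[l(y),h(y)]$ be the fiber of $C^t$ over $\Lambda y$. Then $l$ is convex and $h$ is concave. Let $\ell$ be an $\F_t$-measurable affine minorant of $l$ with $\ell(0)=l(0)$, and let $s=h(0)-l(0)$. Extend $\Lambda$ by
\[
x_t=\ell(y)+s\,(y_t+1/2).
\]
Where $s=0$, the nonnegative concave function $h-\ell$ vanishes at an interior point and hence everywhere. There we set $D^t=D^{t-1}\times[-\frac12,\frac12]$. Where $s>0$, we let $D^t$ be the preimage of $C^t$ in $D^{t-1}\times\reals$. Since $-\eps^2y\in D^{t-1}$ whenever $y\in D^{t-1}$, concavity gives $0\le h-\ell\le(1+\eps^{-2})s$.

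In both cases, $D^t$ projects onto $D^{t-1}$, contains $\{0\}\times[-\frac12,\frac12]$, and satisfies $|y_t|\le1+\eps^{-2}$. By convexity, it satisfies \eqref{ball} with a new constant depending only on $\eps$. Solving for $y_t$, with $y_t=0$ where $s=0$, shows that the final map $\Lambda y=a+By$ takes the adapted selections of $D^T$ onto $\C$. Replacing $C$ by $D^T$ and $F$ by $B^*F(\Lambda\,\cdot)$ preserves the gap. Closeness in probability of the $y$ implies that of the $x$. We may therefore assume \eqref{ball}. Then $|F|\le m/\eps$ on $C$, so the $g^\nu=F(x^\nu)$ are uniformly integrable.

{\em Multipliers.} Let $\sigma$ be the support function of $C$ and let $\Pi v=(E_tv_t)_{t=0}^T$. The measurable selections of $C$ form a weak*-compact convex subset of $L^\infty$. The minimax theorem thus gives
\[
\sup_{x'\in\C}E[-g^\nu\cdot x']=\inf\{E\sigma(v-g^\nu)\,|\,v\in L^1,\ \Pi v=0\}.
\]
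Near-minimizers $v^\nu$ need not be uniformly integrable. We move their concentrated parts backward in time, as Rockafellar and Wets~\cite{rw76} did with singular multipliers. We claim that for $t=T,\ldots,-1$ there are, along a subsequence, uniformly integrable $a^\nu$ and integrable $\F_t$-measurable $r^\nu$ with $r^\nu_j=0$ for $j>t$ such that
\begin{equation}\label{mult}
E|\Pi(a^\nu+r^\nu+g^\nu)|\to0,\qquad\limsup E[\sigma(a^\nu)+\sigma(r^\nu)+g^\nu\cdot x^\nu]\le0.
\end{equation}
For $t=-1$, this means $r^\nu=0$. For $t=T$, take $a^\nu=0$ and $r^\nu=E_T(v^\nu-g^\nu)$ and use Jensen's inequality.

Assume the claim for some $t\ge0$. Since $\sigma\ge\eps|\cdot|$, the $r^\nu$ are bounded in $L^1$. By (F1), there are $B^\nu\in\F_t$ such that $P(B^\nu)\to0$ and $r^\nu1_{\Omega\setminus B^\nu}$ is uniformly integrable. By \eqref{mult}, $r^\nu_t+E_t(a^\nu_t+g^\nu_t)\to0$ in $L^1$, so $r^\nu_t1_{B^\nu}\to0$ in $L^1$. Replace $a^\nu$ and $r^\nu$ by
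\[
a^\nu+r^\nu1_{\Omega\setminus B^\nu}\quad\text{and}\quad E_{t-1}[1_{B^\nu}(r^\nu_0,\ldots,r^\nu_{t-1},0,\ldots,0)],
\]
the latter being zero if $t=0$. The first condition in \eqref{mult} is preserved. The function $\sigma$ is sublinear and $\eps^{-1}$-Lipschitz. On vectors that vanish from coordinate $t$ on, it is the support function of the $\F_{t-1}$-measurable set $C^{t-1}$. Jensen's inequality then shows that the second condition is preserved too. This proves the claim.

{\em Conclusion.} Take $t=-1$ and redefine $v^\nu=a^\nu+g^\nu$. These are uniformly integrable and $\Pi v^\nu\to0$ in $L^1$, so $E[v^\nu\cdot x^\nu]\to0$. By \eqref{mult}, the nonnegative variables $\sigma(a^\nu)-a^\nu\cdot x^\nu$ tend to zero in $L^1$. By Lemma~\ref{cap} and Corollary~\ref{ce}, $(x^\nu,v^\nu)$ approaches the set of $(x,v)\in\N\times L^1$ satisfying
\[
x\in C,\qquad\sigma(v-F(x))=(v-F(x))\cdot x,\qquad\Pi v=0.
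\]
For such a pair and any $x'\in\C$, we have $E[F(x)\cdot(x-x')]=E[(v-F(x))\cdot(x'-x)]\le0$, so $x$ is a solution.
\end{proof}

\begin{example}[Nash equilibria]
Let $C=C_1\times\cdots\times C_N$. Player $i$ chooses an adapted $x^i\in C_i$ to minimize $Eh^i(x)$, which is finite on $\C$. Assume that $h^i$ is convex and differentiable in $x^i$, and that $C$ and $F=(\nabla_{x^i}h^i)_{i=1}^N$ satisfy the assumptions of Theorem~\ref{svi}. Suppose that no player can gain more than $\delta$ by deviating from $x\in\C$. Testing the deviations $x^i+\lambda(x'^i-x^i)$ for $\lambda\in(0,1]$ gives $\gap(x)\le N\delta/\lambda+\eta(\lambda)$. Here $\eta$ does not depend on $x$, and $\eta(\lambda)\to0$ as $\lambda\to0$ by dominated convergence and the uniform continuity of $F$ on the compact set in the above proof. Thus $\delta$-equilibria are uniformly close to exact equilibria as $\delta\to0$.
\end{example}

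\section{Applications in mathematical finance}\label{sec:mf}

Let $T<\infty$ and let $D\subset\reals^n\times\reals^m$ be a random closed convex set. In the market model of \cite[Section~4]{pen11}, the relation $(x,u)\in D$ means that the trading strategy $x$ superhedges the claim process $u$. Theorem~8 of \cite{pen11} shows that the set of claims that can be superhedged is closed if
\[
{\cal L}=\{x\in\N\,|\,(x,0)\in D^\infty\text{ a.s.}\}
\]
is a linear space. In perfectly liquid markets, this follows from the absence of arbitrage. The same condition makes the hedges themselves stable.

\begin{corollary}[Superhedging]
Assume that $\cal L$ is a linear space. If $u^\nu\to u$ in probability and $x^\nu\in\N$ superhedges $u^\nu$, then there are $\tilde x^\nu\in\N$ that superhedge $u$ and satisfy $x^\nu-\tilde x^\nu\to0$ in probability.
\end{corollary}

\begin{proof}
We may assume that $u^\nu\to u$ almost surely. It is shown in the proof of \cite[Theorem~8]{pen11} that $x^\nu=\bar x^\nu+l^\nu$, where $l^\nu\in\cal L$, $(\bar x^\nu,u^\nu)\in D$ and $(\bar x^\nu)$ is almost surely bounded. By Lemma~\ref{cap}(c), $\bar x^\nu\app\{x\,|\,(x,u)\in D\}$. Apply Theorem~\ref{main} and add $l^\nu$ to the resulting strategies.
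\end{proof}

\begin{example}[Probability distortions]
Assume \eqref{rec2}, and let the investor's constraints be given by any random closed subset of $D$. This allows, for instance, trading in integer lots. Let $c$ be a coordinate of $x_T$ that represents terminal consumption. Let $V:\reals\to[0,1]$ be uniformly continuous and $\pi:[0,1]\to\reals$ continuous. The rank-dependent criterion
\[
G(x)=-\int_0^1\pi\big(P(V(c)>s)\big)\,ds
\]
is bounded. It is uniformly continuous on $\N$ because
\[
\int_0^1|P(V(c)>s)-P(V(c')>s)|\,ds\le E|V(c)-V(c')|.
\]
By Theorem~\ref{closed} and Example~\ref{ex:nc}, the sets $\{u\,|\,\varphi(u)\le\alpha\}$ of acceptable liabilities are closed in probability. No richness of the filtration is required, in contrast with existence results for such criteria; see Carassus and R\'asonyi~\cite{cr15}.
\end{example}

Numerical solutions of dynamic economies are usually judged by their Euler residuals. Santos~\cite{san00} relates residuals to errors in strongly concave planning problems. Kubler and Schmedders~\cite{ks05} discuss the difficulty of doing so for competitive equilibria, and they interpret computed solutions as equilibria of perturbed economies. The next example gives a qualitative answer in the unperturbed economy, without assuming finitely many shocks or a unique equilibrium.

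\begin{example}[Euler residuals]
Let $T=\infty$. Finitely many agents trade finitely many assets without short sales. The dividends $D_t\ge0$ and endowments $e^i_t\ge0$ are arbitrary uniformly bounded adapted processes. Agent $i$ starts from a deterministic portfolio $h^i_{-1}\ge0$ and maximizes $E\sum_t\beta^tU_i(c^i_t)$. Here $\beta\in(0,1)$, and $U_i$ is concave, increasing and bounded on $\reals_+$ and continuously differentiable on $(0,\infty)$. With asset prices $q_t$ and $\phi^i_t=U_i'(c^i_t)(q_t+D_t)$, consider the equations
\begin{align*}
c^i_t+q_t\cdot h^i_t-e^i_t-(q_t+D_t)\cdot h^i_{t-1}&=0,\\
\textstyle\sum_i(h^i_t-h^i_{-1})&=0,\\
\min\{h^i_t,\ U_i'(c^i_t)q_t-\beta E_t\phi^i_{t+1}\}&=0,
\end{align*}
where the minimum is componentwise. Let $r_t$ be the vector of left sides. Fix $R>1$ and consider adapted $x=(c,h,q)$ with $1/R\le c\le R$ and $0\le h,q\le R$ componentwise.

An exact solution is a competitive equilibrium. To see this, fix an agent and let $\lambda_t=\beta^tU_i'(c^i_t)$. Multiply the budget constraints of any nonnegative adapted plan $(c',h')$ by $\lambda_t$ and use the third equation. By induction on $N$,
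\[
E\sum_{t=0}^N\lambda_tc'_t+E[\lambda_Nq_N\cdot h'_N]\le E[\phi^i_0\cdot h^i_{-1}]+E\sum_{t=0}^N\lambda_te^i_t,
\]
with equality for $(c^i,h^i)$. Since $E[\lambda_Nq_N\cdot h^i_N]\to0$, we get $E\sum_t\lambda_t(c'_t-c^i_t)\le0$. Concavity then shows that $(c^i,h^i)$ is optimal.

Put $z_t=\phi_t-E_{t-1}\phi_t$ for $t\ge1$. These are bounded, and $r_t$ is a continuous function of $(x_{t-1},x_t,x_{t+1},z_{t+1})$ for each $\omega$. Apply Corollary~\ref{res} with $X_t$ the above box and $g=\sum_t\beta^t|r_t|$. For every $\eps>0$, we obtain a $\delta>0$ such that
\[
E\sum_t\beta^t|r_t|\le\delta\quad\Longrightarrow\quad E\sum_t\beta^t|x_t-\tilde x_t|\le\eps\ \text{ for some equilibrium $\tilde x$}.
\]
The number $\delta$ depends on the economy and on $R$, and the proof gives no way to compute it.
\end{example}

\section{Proof of the stability theorem}\label{sec:proof}

An {\em $\F_t$-subsequence} of $(y^\nu)$ is a sequence $(y^{\tau^\nu})$, where $\tau^1<\tau^2<\cdots$ are $\F_t$-measurable positive integers. The first lemma is a version of \cite[Lemma~2]{ks01}.

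\begin{lemma}\label{rss}
Let $y^\nu$ be $\F_t$-measurable random variables in a Polish space, and let $L=\bigcap_j\cl\{y^\nu\,|\,\nu\ge j\}$. For every $\F_t$-measurable selection $y$ of $L$, there is an $\F_t$-subsequence with $d(y^{\tau^\nu},y)<1/\nu$. Such a selection exists if the range of $(y^\nu)$ is almost surely relatively compact.
\end{lemma}

\begin{proof}
Let $\tau^0=0$ and $\tau^\nu=\min\{\mu>\tau^{\nu-1}\,|\,d(y^\mu,y)<1/\nu\}$. In the relatively compact case, the $\F_t$-measurable random closed set $L$ is nonempty.
\end{proof}

The set of pointwise cluster points is too large for the main step of the proof. We use the following set instead.

\begin{lemma}\label{limit}
For a tight sequence $(y^\nu)$ in a Polish space, there is a random closed set $L$ such that $y^\nu\app L$, and $L\subset K$ almost surely whenever $y^\nu\app K$.
\end{lemma}

\begin{proof}
Let $(q_j)$ be dense and put $\psi(K)=\sum_j2^{-j}E\min\{d(q_j,K),1\}$. If $K'\subset K$, then $\psi(K')\ge\psi(K)$, with equality only if $K'=K$ almost surely. Maximize $\psi$ over the sets with $y^\nu\app K$. By Lemma~\ref{cap}(a), the intersection $L$ of a maximizing sequence is a maximizer. If $y^\nu\app K$, then $y^\nu\app L\cap K$, so $L\cap K=L$.
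\end{proof}

We call $L$ the {\em limit set} of $(y^\nu)$. The last ingredient is the conditional Lyapunov theorem; see \cite{de76}. We include a proof by the extreme point argument of Lindenstrauss~\cite{lin66}.

\begin{lemma}\label{lyap}
There is a countable partition of $\Omega$ into sets $B,A_1,A_2,\ldots\in\F_1$ with the following properties.
\begin{itemize}
\item[(a)] On each $A_j$, every $\F_1$-measurable random variable in a Polish space agrees almost surely with an $\F_0$-measurable one.
\item[(b)] Let $\xi\in L^1(\F;\reals^k)$ and let $\lambda_0,\ldots,\lambda_n\ge0$ be $\F_0$-measurable with sum one. Then there is a partition of $B$ into $B_0,\ldots,B_n\in\F_1$ with $E_0[1_{B_i}\xi]=\lambda_iE_0[1_B\xi]$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Call a nonnull $A\in\F_1$ an atom if each of its $\F_1$-measurable subsets is, up to a null set, the intersection of $A$ with a set in $\F_0$. Let $(A_j)$ be a maximal disjoint family of atoms, possibly finite or empty, and let $B$ be the complement of their union. Approximation by simple functions gives (a).

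A nonnull $\F_1$-measurable $H\subset B$ is not an atom. It therefore has a subset $H'\in\F_1$ such that $E_01_{H'}$ and $E_01_{H\setminus H'}$ are both positive on a nonnull set; otherwise every $H'$ would equal $H\cap\{E_01_{H'}>0\}$. Repeating this within that nonnull set, we find disjoint $\F_1$-measurable $H_0,\ldots,H_k\subset H$ whose conditional probabilities are all positive on a common nonnull set.

Consider the $\F_1$-measurable functions $\mu$ from $B$ to the unit simplex of $\reals^{n+1}$ such that $E_0[1_B\mu_i\xi]=\lambda_iE_0[1_B\xi]$ for all $i$. They form a weak*-compact convex set containing $\lambda$. Let $\mu$ be an extreme point. Suppose that two of its components are at least $\eps>0$ on a nonnull $H$. Choose an $\F_0$-measurable unit vector $\alpha\in\reals^{k+1}$ with $\sum_l\alpha_lE_0[1_{H_l}\xi]=0$. The function $\zeta=\sum_l\alpha_l1_{H_l}$ is nonzero and satisfies $|\zeta|\le1$ and $E_0[\zeta\xi]=0$. Moving $\pm\eps\zeta$ from one of the two components to the other contradicts extremality. Thus the $\mu_i$ are indicators, which proves (b).
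\end{proof}

By tightness and the de la Vall\'ee-Poussin criterion, a tame sequence admits Borel functions $\Gamma_t(x_t,z_t)=\Psi_t(x_t)+\Phi_t(|z_t|)$ such that
\[
\Gamma(w)=\sum_t\Gamma_t(w_t)\quad\text{satisfies}\quad\sup_\nu E\Gamma(w^\nu)\le1.
\]
Here $\Psi_t$ takes values in $[0,\infty]$ and has relatively compact sublevel sets, $\Phi_t\ge0$, and $\Phi_t(s)/s\to\infty$ as $s\to\infty$. Conversely, a family on which every $E\Gamma_t$ is bounded is tame. We fix such functions for the sequence in Theorem~\ref{main}. It suffices to prove the conclusion along a subsequence of an arbitrary subsequence, so we may assume that
\begin{equation}\label{as}
d(w^\nu,K)\to0\quad\text{almost surely.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main} for $T<\infty$]
By adding a last stage with a one-point state space, we may assume that $\F_T=\F$. In this proof we use the metric $d=\sum_td_t$ on $Y$ and the metric $Ed$ on $\W$. This changes neither the hypothesis nor the conclusion. We argue by induction on $T$.

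Let $T=0$. By \eqref{as}, $\inf\{|z|\,|\,(x,z)\in K\}\le\liminf|z^\nu|$, which is integrable by Fatou's lemma. Thus there is a $\bar w\in S(K)$. Since $d(w^\nu,K)\le d(w^\nu,\bar w)$, uniform integrability gives $Ed(w^\nu,K)\to0$. It remains to select $\tilde w^\nu\in K$ with $d(w^\nu,\tilde w^\nu)\le d(w^\nu,K)+1/\nu$.

Now let $T\ge1$ and assume the theorem for the stages $1,\ldots,T$. Call a sequence in $\W$ {\em regular} if it satisfies \eqref{as} and $\sup_\nu E_0\Gamma(w^\nu)$ is integrable. Regular sequences are tame, and their $\F_0$-subsequences are again regular sequences in $\W$. Steps 1--3 prove the following claim.

\smallskip\noindent
{\em Claim. If $(w^\nu)$ is regular, then $S(K)\ne\emptyset$, and the distance to $S(K)$ tends to zero along some $\F_0$-subsequence.}
\smallskip

{\em Step 1: solving the later stages.} Let $B$ and $A_j$ be as in Lemma~\ref{lyap}. On $A_j$, we have $w^\nu_1=\eta^\nu_j$ for an $\F_0$-measurable $\eta^\nu_j$, which we set equal to a fixed point where $E_01_{A_j}=0$. Since
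\[
\Gamma_0(w^\nu_0)\le E_0\Gamma(w^\nu)\quad\text{and}\quad\Gamma_1(\eta^\nu_j)E_01_{A_j}\le E_0\Gamma(w^\nu),
\]
the sequence $(w^\nu_0,\eta^\nu_1,\eta^\nu_2,\ldots)$ has almost surely a relatively compact range in the product space. By Lemma~\ref{rss}, we may pass to an $\F_0$-subsequence such that $w^\nu_0\to a$ almost surely and $w^\nu_1\to b$ almost surely on $\Omega\setminus B$. Uniform integrability gives $Ed_0(w^\nu_0,a)\to0$.

Let $L$ be the limit set of $v^\nu=(w^\nu_1,\ldots,w^\nu_T)$. By Lemma~\ref{cap}(c) and the minimality of $L$,
\begin{equation}\label{L}
\{a\}\times L\subset K,\qquad L\subset\{v\,|\,v_1=b\}\ \text{ on }\Omega\setminus B.
\end{equation}
Let $S'$ be the solution set for $L$ and the filtration $(\F_t)_{t=1}^T$. Thus no condition is imposed on $E_0z_1$. The set $S'$ is stable under pasting along finite $\F_1$-measurable partitions. By the induction hypothesis, there are $\tilde v^\nu\in S'$ with $Ed(v^\nu,\tilde v^\nu)\to0$.

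For $v\in S'$, write $z_1(v)$ for its $z_1$-component and define the {\em error}
\[
\Delta(v)=E_0z_1(v).
\]
If $\Delta(v)=0$, then $(a,v)\in S(K)$. Since $E_0z^\nu_1=0$, we have $\Delta(\tilde v^\nu)\to0$ in $L^1$.

{\em Step 2: the errors positively span a linear space.} By (F2), there are $\bar v^j\in S'$ such that every $\Delta(v)$, $v\in S'$, lies almost surely in the closure of the points $\Delta^j=\Delta(\bar v^j)$, $j\ge1$. Let $Q(\omega)$ be the set of finite nonnegative combinations of the $\Delta^j(\omega)$. We show that $Q$ is almost surely a linear space.

Let $y$ be a bounded $\F_0$-measurable selection of the polar cone of $Q$. Then $y\cdot\Delta(v)\le0$ for all $v\in S'$. Put
\[
s=\esssup_{v\in S'}\ y\cdot z_1(v).
\]
By $\F_1$-pasting, this family is directed upward. Monotone convergence thus gives $Es\le0$. On the other hand, $s\ge y\cdot z_1(\tilde v^\nu)$, and the expectation of the right side tends to zero. It follows that $Es=0$ and that $y\cdot z_1(\tilde v^\nu)\to s$ in $L^1$. Hence $y\cdot z^\nu_1\to s$ in $L^1$ as well. By Lemma~\ref{cap}(b) and the minimality of $L$,
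\[
L\subset\{v\,|\,y\cdot z_1(v)=s\}.
\]
Every $v\in S'$ therefore satisfies $E[y\cdot\Delta(v)]=Es=0$, so $y\cdot\Delta(v)=0$ almost surely.

Apply this to countably many selections that are pointwise dense in the unit ball of the polar cone. We find that the polar cone is almost surely orthogonal to $Q$, so $\cl Q$ is a linear space. A convex set in $\reals^{k_1}$ contains the relative interior of its closure, so $Q=\cl Q$.

{\em Step 3: correcting the error.} Let $J(\omega)$ be the least $n\ge1$ such that
\[
Q\cap n^{-1}\uball\subset\co\{0,\Delta^1,\ldots,\Delta^n\}.
\]
This is $\F_0$-measurable. It is finite because the vectors of a basis of $Q$ and their negatives are finite nonnegative combinations of the $\Delta^j$. Since $-\Delta(\tilde v^\nu)\in Q$, there are $\F_0$-measurable $c^\nu_j\ge0$ with
\[
\Delta(\tilde v^\nu)+\sum_{j=1}^Jc^\nu_j\Delta^j=0,\qquad\sum_{j=1}^Jc^\nu_j\le J|\Delta(\tilde v^\nu)|.
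\]
Fix $\nu$ and let $\lambda_0=1/(1+\sum_jc^\nu_j)$ and $\lambda_j=\lambda_0c^\nu_j$. For each $n$, apply Lemma~\ref{lyap}(b) with these weights on $\{J=n\}$ and with $\lambda_0=1$ elsewhere. As $\xi$, take the vector listing $z_1(\tilde v^\nu)$ and all $z_1(\bar v^j)$ and $d(\bar v^j,\tilde v^\nu)$ with $j\le n$. On $\{J=n\}$, define $\hat v^\nu=\bar v^j$ on $B_j$ for $j=1,\ldots,n$, and $\hat v^\nu=\tilde v^\nu$ elsewhere.

On $\{J=n\}$, the process $\hat v^\nu$ agrees with an element of $S'$. By \eqref{L}, all elements of $S'$ have the same $z_1$ outside $B$. Therefore, on each set $\{J=n\}$,
\begin{align*}
E_0z_1(\hat v^\nu)&=\lambda_0\Delta(\tilde v^\nu)+\sum_{j=1}^J\lambda_j\Delta^j=0,\\
E_0d(\hat v^\nu,\tilde v^\nu)&\le J|\Delta(\tilde v^\nu)|\sum_{j=1}^JE_0d(\bar v^j,\tilde v^\nu).
\end{align*}
For each $j$, the variables $E_0d(\bar v^j,\tilde v^\nu)$ are bounded in $L^1$, so the last expression tends to zero in probability. Hence so does
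\[
e^\nu=E_0d\big((a,\hat v^\nu),w^\nu\big).
\]
Choose $\F_0$-measurable $\tau^1<\tau^2<\cdots$ with $e^{\tau^\nu}\le1/\nu$, and let $\hat w^\nu=(a,\hat v^{\tau^\nu})$. Then $Ed(\hat w^\nu,w^{\tau^\nu})\le1/\nu$, so the $z$-components of $\hat w^\nu$ are integrable. The process $\hat w^\nu$ is adapted and satisfies \eqref{p} on each of the countably many $\F_0$-measurable sets $\{\tau^\nu=\mu,\ J=n\}$. Thus $\hat w^\nu\in S(K)$, and the claim is proved.

{\em Step 4: removing the random subsequence.} Return to the original tame sequence. Let $\phi^\nu=E_0\Gamma(w^\nu)$ and $\phi=1+\liminf\phi^\nu$. By Fatou's lemma, $\phi$ is integrable. Listing, for each $\omega$, the indices with $\phi^\nu\le\phi$ gives a regular $\F_0$-subsequence. By the claim, there is a $\bar w\in S(K)$. Define
\[
\delta^\nu=\essinf_{w\in S(K)}E_0d(w^\nu,w).
\]
Since $S(K)$ is stable under finite $\F_0$-pasting, $E\delta^\nu$ is the distance from $w^\nu$ to $S(K)$. The bound $\delta^\nu\le E_0d(w^\nu,\bar w)$ shows that the $\delta^\nu$ are uniformly integrable. It remains to show that $\delta^\nu\to0$ in probability.

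Suppose not. Since $E\phi^\nu\le1$, there are $\eps,R>0$ such that $P(\delta^\nu>\eps,\ \phi^\nu\le R)\ge\eps$ for infinitely many $\nu$. The set $H\in\F_0$ on which infinitely many of these events occur has $P(H)\ge\eps$. On $H$, list the indices for which they occur. Outside $H$, list the indices with $\phi^\nu\le\phi$. This gives a regular $\F_0$-subsequence. Any term $w^\tau$ of any further $\F_0$-subsequence satisfies $E_0d(w^\tau,w)>\eps$ on $H$ for all $w\in S(K)$. Its distance to $S(K)$ is thus at least $\eps^2$, which contradicts the claim.
\end{proof}

Corollary~\ref{fatou} is now available, and we use it for the infinite horizon.

\begin{proof}[Proof of Theorem~\ref{main} for $T=\infty$]
Write $w_{\le t}=(w_0,\ldots,w_t)$ and let $\W_t$ be the space $\W$ with horizon $t$. Put $g^\nu_t=E_t\Gamma(w^\nu)$ and
\[
L_{t,j}=\cl\{(w^\nu_{\le t},g^\nu_t)\,|\,\nu\ge j\},\qquad L_t=\bigcap_jL_{t,j}.
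\]
These sets are $\F_t$-measurable. Let $S_t$ consist of the $w\in\W_t$ for which there is an integrable $\F_t$-measurable $g$ with $(w,g)\in L_t$ almost surely. By Lemma~\ref{cap}(a), $(w^\nu_{\le t},g^\nu_t)\app L_t$. Corollary~\ref{fatou}, with $\F_t$ in place of $\F$, shows that $S_t\neq\emptyset$ and
\begin{equation}\label{fin}
\rho(w^\nu_{\le t},S_t)\to0.
\end{equation}

Every $w\in S_t$ extends to an element of $S_{t+1}$. Indeed, Lemma~\ref{rss} gives an $\F_t$-subsequence such that $(w^{\tau^\nu}_{\le t},g^{\tau^\nu}_t)$ is within $1/\nu$ of $(w,g)$. Then
\[
E\Gamma_{t+1}(w^{\tau^\nu}_{t+1})\le Eg^{\tau^\nu}_{t+1}=Eg^{\tau^\nu}_t\le Eg+1
\]
and $E_tz^{\tau^\nu}_{t+1}=0$. Thus $\bar w^\nu=(w,w^{\tau^\nu}_{t+1})$ is a tame sequence in $\W_{t+1}$. For $\nu\ge j$, the pair $(\bar w^\nu,g^{\tau^\nu}_{t+1})$ is within $1/\nu$ of $L_{t+1,j}$. By Lemma~\ref{cap}(a), it approaches the set of points of $L_{t+1}$ whose stages up to $t$ equal $w$. Corollary~\ref{fatou}, with $\F_{t+1}$ in place of $\F$, provides the extension.

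Iterating, every element of $S_t$ extends to a $w\in\W$ such that $w_{\le s}(\omega)$ is a cluster point of $(w^\nu_{\le s}(\omega))$ for every $s$, almost surely. Then $w(\omega)$ is a cluster point of $(w^\nu(\omega))$ in $Y$, so $w\in S(K)$ by \eqref{as}. By \eqref{fin}, $\limsup_\nu\rho(w^\nu,S(K))\le2^{-t}$. Since $t$ was arbitrary, the proof is complete.
\end{proof}

\end{document}
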